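# Smoothing property and uniform convergence of ghost-point multigrid on curved Dirichlet boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

The Boundary Local Fourier Analysis (BLFA) of Coco, Mazza and Semplice gives the best relaxation parameter for the ghost values when the boundary is flat and parallel to the grid and the internal equations are solved exactly. We prove that this parameter, evaluated separately at each ghost point, yields a smoother on every bounded $C^2$ domain. The internal equations receive one Gauss–Seidel sweep per step, under-relaxed by a sufficiently small factor that is independent of the domain and the grid. The result concerns the Poisson equation with Dirichlet conditions, with biquadratic or bilinear boundary stencils in 2D and trilinear stencils in 3D. If the coarsest grid is fine enough, the two-grid scheme and the W-cycle with a sufficiently large, fixed number of smoothing steps converge uniformly in the mesh size, with no extra relaxation near the boundary. We also obtain the stability of these discretizations on curved domains.

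## 1 Introduction

Multigrid (MG) methods are well understood on rectangles. When a curved domain is immersed in a Cartesian grid, however, the equations near the boundary change from point to point and Fourier analysis no longer applies. In the ghost-point method of Coco and Russo [4], the boundary condition is imposed by interpolation at the projection of each ghost point onto the boundary. The matrix is in general neither symmetric nor an M-matrix, the ghost values are coupled to each other, and diagonal entries can be arbitrarily small.

The usual remedy for boundary effects is to add relaxation sweeps near the boundary [1, 4]. Coco, Mazza and Semplice [3] avoid these sweeps by letting the relaxation parameter $\Delta\tau$ depend on the distance $\vartheta h$ between the ghost point and the boundary. Their main result [3, Propositions 1–4] identifies the value $\Delta\tau_{\rm OPT}(\vartheta)$ that best damps the high tangential frequencies. It assumes a flat boundary parallel to the grid and an exact solution of the internal equations at each step. On curved boundaries the formula is used as a heuristic, and MG convergence is observed numerically.

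Even the stability of the discretization is only partly understood. Norm estimates in 1D and spectral distribution results in 2D are given in [2]. For other difference schemes on general domains, MG convergence goes back to Hackbusch [7]. Coercivity has been obtained by changing the discretization, as in the stabilized $\varphi$-FD scheme [6] and the ghost finite element method, whose MG solution is studied in [5]. We know of no earlier proof of stability, smoothing or MG convergence for the scheme of [3, 4] on curved domains.

In this paper we prove all three for Dirichlet conditions on bounded $C^2$ domains and sufficiently fine grids. We treat the $3\times3$ stencil used in [3], and the $2\times2$ and $2\times2\times2$ stencils. The parameters $\Delta\tau_G$ may vary arbitrarily along the boundary between fixed positive bounds, under two conditions: their product with the diagonal entry stays uniformly below $2$, and their product with the internal relaxation factor $\omega$ is small. In particular $\Delta\tau_{\rm OPT}$ is admissible when $\omega$ is below an absolute constant. After $\nu$ steps the boundary residual is $O(1/\nu)$, and for large $\nu$ the W-cycle contracts uniformly in $h$ (Theorem 1). We do not claim that $\Delta\tau_{\rm OPT}$ remains optimal on curved boundaries.

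The new ingredient is an explicit scaling of the rows that gives an energy inequality for every orientation and position of a flat boundary. The other tools are classical: localization by a quadratic partition of unity (the IMS formula), Ritt's resolvent condition [9, 10], weighted estimates based on Hardy's inequality in the manner of Nečas [11], and Hackbusch's splitting into smoothing and approximation properties [8].

In §2 we describe the method and the scaling. The energy inequality is proved in §3 for 2D and in §4 for 3D. Curved domains are treated in §5, and §6 contains the conclusions.

## 2 Set-up of the method

Let $\Omega\subset\mathbb R^d$ be a bounded domain with $C^2$ boundary $\Gamma$, and consider $-\Delta U=f$ in $\Omega$, $U=g$ on $\Gamma$. The stencil size is $s$, and throughout
$$(d,s)\in\{(2,3),\,(2,2),\,(3,2)\}.$$

The *internal points* are $\Omega_h=\Omega\cap h\mathbb Z^d$. The *ghost points*, forming $\Gamma_h$, are the other grid points with an internal neighbour. The remaining points are *inactive*. For $G\in\Gamma_h$, let $Q$ be its projection onto $\Gamma$ and $n$ the outward normal at $Q$. Put $\vartheta_G=|G-Q|/h$ and $a_j=\vartheta_G|n_j|$. The boundary equation is $(Bx)_G=g(Q)$, where
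$$(Bx)_G=\sum_{p\in\{0,\dots,s-1\}^d}\ \prod_{j=1}^d c_{p_j}(a_j)\ x\Big(G-h\sum_j p_j\operatorname{sgn}(n_j)e_j\Big).\tag{1}$$
Here $(c_0,c_1)=(1-a,a)$ for $s=2$, and
$$(c_0,c_1,c_2)=\Big(\tfrac{(1-a)(2-a)}2,\ a(2-a),\ -\tfrac{a(1-a)}2\Big)\quad\text{for }s=3.$$
The diagonal coefficient is $w_G=\prod_jc_0(a_j)$.

The stencil may occasionally reach an inactive point, and in practice $Q$ and $n$ are approximate. We therefore allow the coefficients of (1) to be modified by amounts that tend to zero with $h$, uniformly in $G$. The resulting row must involve only internal and ghost points at most two steps from $G$ in each coordinate. The coefficients of inactive points do tend to zero (Lemma 1(a) and §5.1), so such rows exist. One such discretization is fixed from now on.

Write $x=(u,v)$ for the internal and ghost values, and extend $u$ by zero to the whole grid. After multiplying the internal equations by $h^2$, the matrix is
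$$M=M_h=\begin{pmatrix}A&-E\\ B_I&B_\Gamma\end{pmatrix},\qquad A=2dI-L-L^T.\tag{2}$$
Here $L$ is the strictly lower part of the adjacency matrix of $\Omega_h$, in any ordering, and $E$ is the adjacency matrix between $\Omega_h$ and $\Gamma_h$. We use the unscaled Euclidean norm $\|\cdot\|$, the energy norm
$$\|x\|_1^2=\langle Au,u\rangle+\|v\|^2,$$
and its dual $\|\cdot\|_{-1}$. Note that $\langle Au,u\rangle$ is the sum of $|u_y-u_{y'}|^2$ over all grid edges. Also $\|x\|_1\le C\|x\|$, and hence $\|r\|\le C\|r\|_{-1}$.

### 2.1 Multigrid method

**Relaxation scheme.** One step is a Gauss–Seidel sweep on $\Omega_h$ with relaxation factor $\omega\in(0,1]$, followed by the simultaneous update $v_G\leftarrow v_G+\Delta\tau_G\,(g(Q)-(Bx)_G)$. With $T=\operatorname{diag}(\Delta\tau_G)$, the error is multiplied by
$$\mathcal S=I-P^{-1}M,\qquad P=\begin{pmatrix}\frac{2d}\omega I-L&0\\ B_I&T^{-1}\end{pmatrix}.\tag{3}$$
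Given $\delta\in(0,1)$ and $\tau_0>0$, we consider parameters with
$$\tau_0\le\Delta\tau_G\le1/\delta,\qquad w_G\,\Delta\tau_G\le2-\delta,\qquad \omega\,\Delta\tau_G\le\omega_\delta ,\tag{4}$$
where $\omega_\delta\in(0,1]$ depends only on $\delta$ and is chosen in Lemma 5.

The BLFA parameter of [3] is
$$\Delta\tau_{\rm OPT}(\vartheta)=\frac2{G_0(p_-,\vartheta)+G_0(p_+,\vartheta)},\qquad p_-=\cosh^{-1}2,\quad p_+=\cosh^{-1}(2d-1).\tag{5}$$
Here $G_0(p,\vartheta)$ is either $\sum_rc_r(\vartheta)e^{-rp}$ or, in the variant that [3] adopts for curved domains, $e^{-p\vartheta}$.

**Transfer operators.** The coarse matrix is $M_{2h}$. We assume that the restriction $\mathcal R$ and the interpolation $\mathcal P$ have uniformly bounded entries and connect only points at distance $O(h)$. Outside a strip of width $O(h)$ around $\Gamma$, $\mathcal P$ is multilinear interpolation and $\mathcal R$ is four times full weighting; the factor four comes from our scaling. The operators of [3], with a fixed number of extrapolation steps, are of this kind.

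### 2.2 Scaling of the rows

For a ghost point let $b=\max_ja_j$. If $s=2$, put $\beta_G=b$, and put $\rho_y=1$ at all internal points. If $s=3$, put $\beta_G=c_0(\min_ja_j)\,c_1(b)$, and call an internal point a *corner* if it has at least two ghost neighbours. In this case put $\rho_y=1/3$ at corners and $\rho_y=1$ elsewhere.

For a constant $\epsilon\in(0,1/10)$, chosen in Lemma 2, define
$$\sigma_G=\frac{\max\{\rho_y:\ y\in\Omega_h,\ y\sim G\}}{\max\{\beta_G,\epsilon\}},\qquad \gamma_G=\sigma_Gw_G,\qquad D=\operatorname{diag}(\rho,\sigma),\tag{6}$$
where $\sim$ denotes adjacency. Thus $1/3\le\sigma_G\le1/\epsilon$.

Let $\mathcal N$ be the set of internal points at most two steps from some ghost point in each coordinate. Let $k_y$ be the number of ghost neighbours of $y$, and set
$$\mathcal E(u)=\sum_{\text{edges }yy'\text{ in }\mathcal N}\frac{\rho_y+\rho_{y'}}2(u_y-u_{y'})^2+\sum_{y\in\mathcal N}\mu_yu_y^2,\qquad \mu_y=k_y\rho_y+\sum_{y'\sim y,\ y'\in\Omega_h}\frac{\rho_y-\rho_{y'}}2 .$$
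For real $x$, summation by parts shows that $\langle DMx,x\rangle$ equals
$$\mathcal Q(x)=\mathcal E(u)+\langle\sigma B_\Gamma v,v\rangle+\langle Ru,v\rangle,\qquad R=\sigma B_I-E^T\rho,\tag{7}$$
plus the sum of $(u_y-u_{y'})^2$ over the internal edges not contained in $\mathcal N$.

At a corner, $\mu_y\ge(2k_y-4)/3\ge0$. At any other point, $\mu_y$ is $k_y$ plus one third of the number of neighbouring corners. So if $k_y\geq1$, then $\mu\ge1/3$ at $y$ or at one of its neighbours. Every point of $\mathcal N$ is joined to such a point by a path in $\mathcal N$ of bounded length. Hence, with absolute constants,
$$\|u\|_{\mathcal N}^2\le C\,\mathcal E(u),\qquad \|u\|_{\mathcal N}^2\le C\langle Au,u\rangle,\qquad \|Mx\|_{-1}\le C\|x\|_1,\tag{8}$$
where $\|\cdot\|_{\mathcal N}$ is the Euclidean norm on $\mathcal N$.

### 2.3 Flat boundaries of arbitrary orientation

A *flat configuration* consists of the grid $\mathbb Z^d$, a hyperplane $\Pi$ with normal $n$, and a set of internal points that contains all grid points strictly below $\Pi$ and none strictly above. Points on $\Pi$ may be classified arbitrarily, since this occurs in limits of curved boundaries. The rows are exactly (1), and vectors have finite support.

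By symmetry, assume that $n$ is a positive multiple of $(m_1,\dots,m_{d-1},1)$ with $0\le m_j\le1$. Put $q=1+\sum m_j^2$. The *height* of a point is its signed distance from $\Pi$ along $e_d$. A ghost point $G$ has height $t\in[0,1]$, and
$$b=a_d=\frac tq,\qquad a_j=m_jb\ \ (j<d),\qquad \sum_{j<d}a_j^2=b(t-b)\le b(1-b)\le\frac14 .\tag{9}$$
We write $S=G-e_d$.

Suppose that $G'=G-\sum_{j\in F}e_j$ is also a ghost point, where $F\subset\{1,\dots,d-1\}$, and that $0<b<1$. Put $m_F=\sum_{j\in F}m_j$. Then $b'=b-m_F/q$, so
$$\frac{b'}b\cdot\frac{1-b}{1-b'}\le(1-m_F)(1-m_Fb)\le(1-m_F)\prod_{j\in F}(1-a_j).\tag{10}$$
We shall also use
$$\frac{m(1-m)}{1+m^2}\le\frac{\sqrt2-1}2<0.2072 .\tag{11}$$

**Lemma 1.** *In a flat configuration, let $G\ne G'$ be ghost points and $y$ an internal point. The following hold with an absolute constant $C$, independent of $\epsilon$.*

- (a) *No inactive point has a nonzero coefficient in (1).*
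- (b) $|B(G,G')|\le C(\vartheta_G-\vartheta_{G'})_+$.
- (c) $|\sigma_GB(G,G')|\le C\min\{w_G,w_{G'}\}$.
- (d) $|R(G,y)|\le C\sqrt{w_G}$.
- (e) *The point $y$ has at most one ghost neighbour with $w<1/8$.*

*Proof.* A point other than $G$ with a nonzero coefficient has height less than $t\le1$. The point below it is then internal, which gives (a).

If $B(G,G')\ne0$, some $p_j\ge1$. Then $|B(G,G')|\le2a_j\le2n_j\le2(\vartheta_G-\vartheta_{G'})$. This gives (b), and also $w_{G'}\ge w_G$.

We have $\beta_G\ge3b/8$, and all off-diagonal coefficients are $O(b)$. So the left sides of (c) and (d) are bounded independently of $\epsilon$. If $b\le1/2$, then $w_G\ge1/8$, and (c) and (d) follow.

If $b>1/2$, then $t>q/2\ge m_j$, so $S$ is the only internal neighbour of $G$. This proves (e). All points with $p_d\ge1$ and nonzero coefficient are now internal. Thus $B(G,G')$ contains the factor $c_0(b)\le1-b\le Cw_G$, which gives (c). By (9), $a_j\le C\sqrt{w_G}$ for $j<d$. Hence $\beta_G$ and the coefficient of $S$ are $1+O(\sqrt{w_G})$, and the other coefficients are $O(\sqrt{w_G})$. This gives (d). $\square$

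Call a ghost point *regular* if $\beta_G\ge\epsilon$ and $b<1$. We say that a flat configuration has *property (P)* if there are numbers $\kappa_G\ge1/3$ and $\Phi_G\le3.98\,\kappa_G$, and nonnegative quadratic forms $\mathcal E_G$, indexed by the regular points, such that
$$\langle\sigma B_\Gamma v,v\rangle\ge\sum_G\kappa_G\gamma_Gv_G^2,\qquad (Ru)_G^2\le\gamma_G\Phi_G\,\mathcal E_G(u),\qquad\sum_G\mathcal E_G\le\mathcal E\tag{P}$$
for all $u$ and all $v$ supported on the regular points.

**Lemma 2.** *There are absolute constants $\epsilon,c>0$ such that (P) implies*
$$\mathcal Q(x)\ge c\Big(\|u\|_{\mathcal N}^2+\sum_Gw_Gv_G^2\Big)\quad\text{for all }x.\tag{12}$$

*Proof.* If $b=1$, the row is $(Bx)_G=u_S$ and $v_G$ does not occur in $\mathcal Q$, so we may ignore such points. At a regular point, (P) gives
$$|v_G(Ru)_G|\le\sqrt{0.995}\,\big(\kappa_G\gamma_Gv_G^2+\mathcal E_G(u)\big).$$
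With (8), this proves (12) for $v$ supported on the regular points, with $c$ independent of $\epsilon$.

Let $v''$ be the part of $v$ on the points with $\beta_G<\epsilon$. There $b\le1/2$, so $\gamma_G\ge1/(24\epsilon)$. By Lemma 1(c,d), the off-diagonal terms containing $v''$ have modulus at most $C\|v''\|(\|u\|_{\mathcal N}^2+\sum w_Gv_G^2)^{1/2}$. Young's inequality absorbs them when $\epsilon$ is small. $\square$

To verify (P), we write $(Ru)_G$ as a combination of quantities whose squares occur in $\mathcal E$. We assign to $G$ a *share* of the weight of each square, and these shares define $\mathcal E_G$. By the Cauchy–Schwarz inequality, we may take $\gamma_G\Phi_G=\sum(\text{coefficient})^2/\text{share}$.

## 3 Two-dimensional case

**Lemma 3.** *For $(d,s)=(2,3)$, every flat configuration has property (P).*

*Proof.* Write $m=m_1$ and $a=a_1$. If $m=0$ and $\Pi$ contains grid points, there are no regular points. The case where $m=1$ and $\Pi$ contains grid points is left to Step 5.

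In all other cases each column has exactly one ghost point. Moving one column to the right, this point stays on the same grid row or drops by one. Consecutive ghost points on the same row form a *run*. Then:

- $G$ is the last point of its run exactly when $S$ is a corner. Otherwise $t\le1-m$.
- $G$ is the first point of its run exactly when $W=G-e_1$ is internal. In that case $W$ is a corner and $t\le m$.

There are no other corners. We call $G$ *single* if it is both first and last, and *middle* if it is neither. The names *first* and *last* will now exclude single points. We prove (P) with the following values, where $\mu$ denotes $\mu_y$ at the centre $y=G-e_1-e_2$ of the stencil.

| type | $\rho_S$ | $\mu\ge$ | $\kappa_G$ | $\Phi_G\le$ |
|---|---|---|---|---|
| middle | $1$ | $1$ | $0.35$ | $1.32$ |
| first | $1$ | $1/3$ | $0.6$ | $2.31$ |
| last | $1/3$ | $4/3$ | $0.82$ | $3.26$ |
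| single | $1/3$ | $2/3$ | $1$ | $3.69$ |

The bounds on $\mu$ hold because the centre is not a corner and is adjacent to $S$ and $W$.

*Step 1: the coefficients.* Put
$$\xi_1=\frac{2a}{1-a},\quad\xi_2=\frac a{2-a},\quad\xi=\xi_1-\xi_2=\frac{a(3-a)}{(1-a)(2-a)},\quad\eta_1=\frac{2b}{1-b},\quad\eta_2=\frac b{2-b}.$$
At a regular point $\gamma_G=\rho_S/\eta_1$, and the scaled row is $\gamma_G\,(1,\xi_1,-\xi_2)\otimes(1,\eta_1,-\eta_2)$. Since $a\le\min\{b,1/2\}$,
$$\xi_i\le\eta_i,\qquad\frac{\xi_1}6\le\xi_2\le\frac{\xi_1}4,\qquad\xi_2\le\frac13,\qquad\xi\le\frac53,\qquad\frac{\eta_2^2}{\eta_1}=\frac{b(1-b)}{2(2-b)^2}\le\frac1{16}.\tag{13}$$
For middle and first points, $t\le1-m$, and we have
$$a\le0.21,\qquad\xi_1\le0.532,\qquad\xi\le2a,\qquad\xi_2^2\le0.313\,a^2,\qquad\eta_1a^2\le\tfrac16.\tag{14}$$
The first four bounds follow from (11). The last is trivial for $m=0$. For $0<m<1$, evaluation at $t=1-m$ gives
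$$\eta_1a^2\le\frac{2m(1-m)^3}{(1+m)(1+m^2)^2}=\frac{2m(1-m)^4}{(1-m^4)(1+m^2)}.$$
If $m\le3/4$, the last denominator is at least $1$ and its numerator is at most $512/3125<1/6$. If $m\ge3/4$, the first fraction is at most $1/32$.

*Step 2: coupling of the ghost values.* Use the variables $\hat v_G=\sqrt{\gamma_G}\,v_G$. The row of $G$ couples $\hat v_G$ with at most two preceding points of its run. Let $\theta_1,\theta_2$ be the moduli of the two coefficients. At the preceding points $\gamma=1/\eta_1$, which increases to the left. So (10) and (13) give
$$\theta_1^2\le2\rho_S\,\xi_1a(1-m),\qquad\theta_2\le\theta_1/4 .$$

For a middle point, $a(1-m)\le m(1-m)^2\le4/27$, so $\theta_1\le0.4$. We use $|\hat v\hat v'|\le\frac12\hat v^2+\frac12\hat v'^2$. This takes at most $0.25$ from the diagonal coefficient of $G$, and at most $0.2$ and $0.05$ from those of its two predecessors.

For a last point, $\xi_1(1-m)\le2m(1-m)/(1-m+m^2)\le2/3$. Hence $\theta_1^2\le2/9$ and $\theta_1\le0.48$. We use $|\hat v\hat v'|\le0.3\,\hat v^2+\frac56\hat v'^2$. This takes at most $0.18$ from $G$, and at most $0.4$ and $0.1$ from its predecessors.

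Thus a middle or first point loses at most $\max\{0.4,\ 0.2+0.1\}=0.4$ to later rows, while last and single points occur in no other row. This gives the values of $\kappa_G$.

*Step 3: the shares.* Let $u_{ij}=u(G-ie_1-je_2)$. Put $\chi=1$ if $G-2e_1$ is internal and $\chi=0$ otherwise. Put $Z=\xi_1-\eta_1/(3\rho_S)$ if $W$ is internal and $Z=0$ otherwise. The coefficient of $u_S$ cancels in $(Ru)_G$, and
$$\begin{aligned}(Ru)_G/\gamma_G={}&Nu_{11}+Z(u_{10}-u_{11})-\chi\xi_2(u_{20}-u_{21})-\eta_2(1+\xi)(u_{12}-u_{11})\\&-\xi_2(\eta_1+\chi)(u_{21}-u_{11})-\eta_2(u_{02}-u_{12})+\xi_2\eta_2(u_{22}-u_{12}),\end{aligned}\tag{15}$$
where
$$N=\eta_1\xi-\eta_2(1+\xi)+Z-\chi\xi_2 .$$
Assign to the seven terms, when present, the shares $\mu,\frac12,\frac16,\frac56,\frac12,\frac12,\frac12$.

We check that these shares are available. Different stencils have different centres. The horizontal edges in (15) have weight $1$ in $\mathcal E$, and each lies in at most two stencils. A vertical edge has weight at least $2/3$, and weight $1$ if it occurs in the fourth term. It is used at most once in the third term and at most once in the second or fourth. Hence $\sum\mathcal E_G\le\mathcal E$, and
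$$\Phi_G\le\rho_S\Big(\frac{N^2}{\mu\eta_1}+\frac{2Z^2}{\eta_1}+\Theta\Big),\qquad\Theta=\frac{2\xi_2^2(\eta_1+1)^2+6\xi_2^2+\eta_2^2\big(2+2\xi_2^2+\frac65(1+\xi)^2\big)}{\eta_1}.$$
By (9),
$$\frac{2\xi_2^2(\eta_1+1)^2}{\eta_1}\le\Big(\frac{1+b}{2-a}\Big)^2\le\Big(\frac{2+m^2}{2-m+2m^2}\Big)^2\le\frac{64}{49}.$$
With (13), this gives for every type
$$\Theta\le\tfrac{64}{49}+\tfrac6{16}+\tfrac1{16}\big(\tfrac{20}9+\tfrac{128}{15}\big)<2.36 .$$
For middle and first points, (14) and $8a^2/\eta_1\le4a(1-a)$ give
$$\Theta\le0.313\,(2\eta_1a^2+4a)+4.45/16<0.65 .$$

*Step 4: the four types.* For middle and last points, $Z=0$ and $-\eta_2(2+\xi)\le N\le\eta_1\xi$. Therefore
$$N^2/\eta_1\le\max\{\eta_1\xi^2,\ (2+\xi)^2/16\}.$$
For a middle point this is at most $2/3$, so $\Phi_G\le1.32$. For a last point, (9) and $b/(1-a)\le1/(1-m+m^2)\le4/3$ give
$$\eta_1\xi^2\le2\Big(\frac b{1-a}\Big)^2\Big(\frac{3-a}{2-a}\Big)^2\le\frac{800}{81}.$$
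So $\Phi_G\le\frac13\big(\frac{200}{27}+2.36\big)<3.26$.

For first and single points, $b\le1/2$. Hence $k=\eta_2/\eta_1\in[\frac16,\frac14]$, and
$$N=\xi+\eta_1\Big(\xi(1-k)-k-\frac1{3\rho_S}\Big).$$
For a single point, $\eta_1\le2$, $|Z|\le\eta_1$ and $|N|\le\frac54\eta_1$. So $\Phi_G\le\frac13\big(\frac{75}{16}+4+2.36\big)<3.69$.

For a first point, $t\le\min\{m,1-m\}$, so $b\le2/5$ and $\eta_1\le4/3$. Moreover,
$$\xi-\tfrac7{12}\eta_1\le N\le\xi,\qquad \xi^2/\eta_1\le\tfrac56\xi\le0.35 .$$

- If $Z<0$, then $|Z|\le\eta_1/3$, and $(3N^2+2Z^2)/\eta_1\le\frac{49}{36}+\frac8{27}<1.66$.
- If $Z\ge0$, then $\xi\ge\frac34\xi_1\ge\eta_1/4$, so $N\ge-\eta_1/3$. Also $Z\le\frac23\xi_1$. Hence $(3N^2+2Z^2)/\eta_1\le1.05+\frac89\xi_1<1.66$.

In both cases $\Phi_G\le2.31$.

*Step 5: $m=1$ and $\Pi$ contains grid points.* Regular points have $t=1$ and $a=b=1/2$. There is at most one per column, and they are not coupled to each other, so $\kappa_G=1$.

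The points $S$ and $W$ lie on $\Pi$. Each is a corner or a non-regular ghost point, and at least one is a corner. Thus $\gamma_G=1/6$ and $\mu\ge2/3$, and (15) holds with $Z=0$, $\chi=1$ and $N=19/9$. Each edge used has an endpoint of height $-2$, so its weight is at least $2/3$. Multiplying the edge shares of Step 3 by $2/3$, we obtain $\Phi_G\le\frac12(N^2/2+2.36)<2.3$. $\square$

## 4 Three-dimensional case

**Lemma 4.** *For $s=2$ and $d\in\{2,3\}$, every flat configuration has property (P).*

*Proof.* We take $d=3$. For $d=2$, set $m_2=0$ and omit that direction.

A regular point has height $t\in(0,1]$, so there is at most one in each vertical column. Put $\Lambda=(1-a_1)(1-a_2)$. Then $\sigma_G=1/b$ and $\gamma_G=\Lambda(1-b)/b$. Let $J=\{j\le2:\ t\le m_j\}$ be the set of horizontal directions for which $G-e_j$ is on or below $\Pi$.

*Step 1: coupling of the ghost values.* Suppose that $G'=G-\sum_{j\in F}e_j$ is regular, where $\emptyset\ne F\subset\{1,2\}$. Then $F\cap J=\emptyset$ and $m_F<1$. In the variables $\sqrt{\gamma}\,v$, the coupling coefficient is
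$$\theta_F=\sqrt{\gamma_G/\gamma_{G'}}\ \prod_{j\in F}\frac{a_j}{1-a_j}.$$
By (10) and $a_j'\le a_j$,
$$\theta_F^2\le(1-m_F)\prod_{j\in F}\frac{a_j^2}{1-a_j'},\qquad\sum_{j\in F}a_j'\le\frac{m_F(1-m_F)}q .$$
Use $a_j\le m_j/q$ and (11). For $F=\{1,2\}$ use also $m_1m_2\le m_F^2/4$ and $q^2\ge1+m_F^2\ge2m_F$. We get
$$\theta_{\{j\}}\le\bar\theta_j:=\frac{m_j\sqrt{1-m_j}}{0.89\,q}\le0.44,\qquad\theta_{\{1,2\}}\le\frac{m_F\sqrt{1-m_F}}{4\sqrt3}\le\frac1{18}.$$
Since
$$m\sqrt{1-m}\le m\big(\tfrac{25}{24}-\tfrac23m\big)\le0.48\big(\tfrac12+m^2\big),$$
we have $\bar\theta_1+\bar\theta_2+\frac1{18}\le\frac{0.48}{0.89}+\frac1{18}<0.6$. These bounds do not depend on $G$.

Split each product equally by Young's inequality. A point loses at most $0.3$ to other rows. To its own row it loses at most $0.3$, $0.22$ or $0$, for $|J|=0,1,2$ respectively. So we may take
$$\kappa_G=0.4,\quad0.48,\quad0.7\qquad\text{for }|J|=0,1,2 .$$

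*Step 2: the shares.* Here $\mathcal E$ contains $(u_y-u_{y'})^2$ with weight $1$ for every grid edge within two steps of a ghost point in each coordinate, with $u$ extended by zero. Write $u_{ij}=u(S-ie_1-je_2)$ and $j'=3-j$. Then
$$\begin{aligned}(Ru)_G={}&a_1\big(1-\tfrac{a_2}2\big)(u_{10}-u_{00})+a_2\big(1-\tfrac{a_1}2\big)(u_{01}-u_{00})+\tfrac{a_1a_2}2\big[(u_{11}-u_{01})+(u_{11}-u_{10})\big]\\&-\sum_{j\in J}\Big(1-\tfrac{1-b}ba_j(1-a_{j'})\Big)u(G-e_j)+\tfrac{1-b}ba_1a_2\,u(G-e_1-e_2).\end{aligned}$$
We assign the shares as follows.

- In the first line, the two edges at $S$ get $7/8$ and the other two get $1/8$. A given edge has each role at most once.
- The value $u(G-e_j)$ is the difference along the edge from $G$ to $G-e_j$. This edge crosses or leaves $\Pi$, is used by no other point, and gets share $1$.
- The value $u(G-e_1-e_2)$ is zero if that point is above $\Pi$. Otherwise it is a sum of at most $k$ vertical differences in its column, where $k=1$ if $|J|\le1$ and $k=2$ if $|J|=2$. These edges are also used only once and get share $1$.

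For $a\le1/2$ we have $\frac87(1-\frac a2)^2+2a^2\le\frac87$. Using (9), we obtain
$$\Phi_G\le\frac{8b^2}{7\Lambda}+\sum_{j\in J}\frac{(b-y_ja_j)^2}{b\,y_j(1-a_j)}+k\,\frac{a_1a_2\,m_1m_2\,b(1-b)}\Lambda,\qquad y_j=(1-b)(1-a_{j'}).\tag{16}$$

*Step 3: the bounds.* For $X,Y\ge0$ with $X^2+Y^2\le1/4$,
$$(1-X)(1-Y)\ge\Big(1-\sqrt{(X^2+Y^2)/2}\Big)^2\ge0.417 .\tag{17}$$
Indeed, for fixed $X^2+Y^2$ the product decreases as $X+Y$ increases.

By (9), (17) and $\sqrt{b(1-b)/2}\le1-7b/8$, we have $\Lambda\ge\max\{(7b/8)^2,\,0.417\}$. So the first term of (16) is at most $(8/7)^3<1.493$. If $J\ne\emptyset$, then $b\le1/2$ and this term is at most $0.686$. The last term is at most $k/(32\cdot0.417)<0.075\,k$.

For $j\in J$, (9) gives $b^2+a_{j'}^2\le a_j(1-a_j)\le1/4$, so $y_j\ge0.417$ by (17). With $y_j$ and $a_j$ fixed, the $j$-th summand increases with $b$, because $b\ge a_j$. Replace $b$ by $\sqrt{a_j(1-a_j)}$ and put $r=\sqrt{a_j/(1-a_j)}\le1$. The summand is then at most
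$$\frac{r(1-y_jr)^2}{y_j}\le\frac4{27y_j^2}<0.86 .$$
Therefore $\Phi_G\le1.57,\ 1.63,\ 2.56$ for $|J|=0,1,2$. In each case $\Phi_G\le3.98\,\kappa_G$. $\square$

## 5 Curved domains

### 5.1 Energy estimate

We pass from flat to curved boundaries by compactness. Take $h_k\to0$ and ghost points $G_k$, move $G_k$ to the origin and rescale by $1/h_k$. Along a subsequence, the rescaled signed distance to $\Gamma$ converges locally in $C^1$ to an affine function. Along a further subsequence, the classification of each grid point is eventually constant.

The limit is a flat configuration, and $\vartheta$, $w$, $\rho$, $\sigma$ and the coefficients of $B$ converge to their values in it. If some $n_j\to0$, its sign is irrelevant, because the coefficients with $p_j\ge1$ tend to zero.

Below, $\varepsilon_h$ denotes quantities that tend to zero with $h$. Arguing by contradiction, we see that Lemma 1(b–d) hold on $\Gamma_h$ with an additional term $\varepsilon_h$ on the right. For small $h$, Lemma 1(e) holds with $1/10$ in place of $1/8$. Put
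$$\mathcal D(x)=\langle Au,u\rangle+\sum_Gw_G|v_G|^2 .$$

**Proposition 1.** *There are absolute constants $c,C>0$ such that, for small $h$ and all complex $x$,*
$$\operatorname{Re}\langle DMx,x\rangle\ge c\,\mathcal D(x)-\varepsilon_h\|v\|^2,\tag{18}$$
$$|\langle Ru,v\rangle|+|\langle\sigma B_\Gamma v,v\rangle|\le C\,\mathcal D(x)+\varepsilon_h\|v\|^2,\tag{19}$$
$$\|v\|^2\le C\big(\|Ev\|^2+\mathcal D(x)\big).\tag{20}$$

*Proof.* Estimate (19) follows from Lemma 1(c,d) and (8). For (20), let $w_G<1/10$ and take an internal neighbour $y$ of $G$. By Lemma 1(e), $v_G$ equals $(Ev)_y$ minus values at ghost points with $w\ge1/10$.

It suffices to prove (18) for real $x$. Fix $\ell\geq1$ and write $[x]^2=\|u\|_{\mathcal N}^2+\|v\|^2$. By Lemmas 2–4 and compactness, for small $h$ inequality (12) holds up to an error $\ell^{-2}[x]^2$ whenever $x$ is supported in a cube of side $\ell h$.

Take functions $\chi_i$ supported in such cubes, with bounded overlap, Lipschitz constants $C/(\ell h)$, and $\sum\chi_i^2=1$. The coefficients $\mathcal Q_{yy'}$ of $\mathcal Q$ are bounded, have bounded range and involve only $\mathcal N\cup\Gamma_h$. Hence
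$$\Big|\mathcal Q(x)-\sum_i\mathcal Q(\chi_ix)\Big|=\frac12\Big|\sum_{y,y'}\mathcal Q_{yy'}x_yx_{y'}\sum_i\big(\chi_i(y)-\chi_i(y')\big)^2\Big|\le C\ell^{-2}[x]^2 .$$
Since $\ell$ is arbitrary, (12) holds for all $x$ up to an error $\varepsilon_h[x]^2$. Adding the internal edges not contained in $\mathcal N$ gives (18). $\square$

**Remark 1.** Eliminating the internal values gives the boundary operator $\mathcal K=B_\Gamma+B_IA^{-1}E$, whose symbol in the setting of the BLFA is $G_0$. Taking $u=A^{-1}Ev$ in (18) and (20) gives $\operatorname{Re}\langle\sigma\mathcal Kv,v\rangle\ge c\|v\|^2$ for small $h$. This extends the positivity of $G_0$ in [3, Lemma 2] to curved boundaries.

### 5.2 Relaxation scheme

**Lemma 5.** *For each $\delta\in(0,1)$ there is $\omega_\delta\in(0,1]$ with the following property. Given $\Omega$ and $\omega$, there are $h_0$ and $C$ such that, for $h\le h_0$ and under (4),*
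$$\|x\|_1\le C\,\big\|\big((z-1)P+M\big)x\big\|_{-1}\qquad\text{for all }x\text{ and all }|z|\ge1 .$$

*Proof.* Let $r=((z-1)P+M)x$ and $\bar\tau=\max\Delta\tau_G$. The two block rows read
$$(z-1)\big(\tfrac{2d}\omega I-L\big)u+Au-Ev=r_I,\tag{21}$$
$$\big((z-1)I+TB_\Gamma\big)v=T(r_\Gamma-zB_Iu).\tag{22}$$

*Case 1: $|z-1|\le r_0$,* where $r_0\le1/2$ is an absolute constant chosen below. All constants $c,C$ in this case are absolute. Put $\mathcal D=\mathcal D(x)$ and $X=\sqrt{\mathcal D}+\|r\|_{-1}$.

Use (21) at the points with a ghost neighbour, where only values in $\mathcal N$ occur. By (8), $\|Ev\|\le CX/\omega$, and then (20) gives
$$\|x\|_1\le CX/\omega .\tag{23}$$
Next take the scalar product of (21) with $u$. Since $\operatorname{Re}\langle Lu,u\rangle\le d\|u\|^2$,
$$\tfrac d\omega|z-1|\,\|u\|^2\le\mathcal D+C\big(\|v\|+\|r\|_{-1}\big)\sqrt{\mathcal D}.$$
With (23), this gives
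$$|z-1|\,\|u\|^2\le CX^2 .\tag{24}$$

Let $\lambda=2(z-1)/(z+1)$. Then $\operatorname{Re}\lambda\ge0$, $|\lambda|\le2|z-1|$, and
$$Mx+\lambda\big(P-\tfrac12M\big)x=\big(1-\tfrac\lambda2\big)r .\tag{25}$$
Split $D(P-\frac12M)=H+H'$, where
$$H=\begin{pmatrix}(\frac{2d}\omega-d)\rho&\frac12\rho E\\ \frac12E^T\rho&\sigma T^{-1}\end{pmatrix},\qquad H'=\frac12\begin{pmatrix}-\rho(L-L^T)&0\\ R&-\sigma B_\Gamma\end{pmatrix}.$$
The matrix $H$ is symmetric. Since $\rho,\sigma\ge1/3$ and $\|E\|\le2d$, it is positive semidefinite when $\omega\bar\tau\le1/(9d)$. We require $\omega_\delta\le1/27$.

Since $|\operatorname{Im}(u_y\bar u_{y'})|\le|u_y|\,|u_y-u_{y'}|$, we have $|\langle(L-L^T)u,u\rangle|\le C\|u\|\sqrt{\mathcal D}$. Also $\rho\neq1$ only next to ghost points. With (8) and (19),
$$|\langle H'x,x\rangle|\le C\big(\|u\|\sqrt{\mathcal D}+\mathcal D\big)+\varepsilon_h\|v\|^2 .$$
Take the real part of the scalar product of (25) with $Dx$, and drop the nonnegative term containing $H$. By (18), (23), (24) and $\|Dx\|_1\le C\|x\|_1$,
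$$c\,\mathcal D\le C\big(\sqrt{r_0}+\varepsilon_h\omega^{-2}\big)X^2+C\omega^{-1}\|r\|_{-1}X .$$
Choose first $r_0$ and then $h_0$ small. We obtain $X\le C\omega^{-1}\|r\|_{-1}$, and (23) gives the claim.

*Case 2: $|z-1|\ge r_0$.* Constants in this case depend only on $\delta$. After division by $z-1$, the matrix acting on $u$ in (21) has Hermitian part
$$\Big(\frac{2d}\omega-d\Big)I+\frac{|z|^2-1}{2|z-1|^2}A\ \ge\ \frac d\omega I .$$
Hence
$$\|u\|\le C\omega\,(\|r\|+\|v\|).\tag{26}$$

By (4), $1-w_G\Delta\tau_G\in[-1+\delta,1]$. Therefore $|z-1+w_G\Delta\tau_G|\ge c|z|$. Let $O=B_\Gamma-\operatorname{diag}(w_G)$ and $V=\operatorname{diag}(e^{k\vartheta_G})$. By Lemma 1(b) and $\sup_{t\geq0}te^{-kt}\le1/k$,
$$\|V^{-1}OV\|\le C\big(1/k+e^k\varepsilon_h\big).$$
Choose $k=k(\delta)$ large and then $h_0$ small. A Neumann series shows that the matrix on the left of (22) has an inverse of norm at most $C/|z|$. Thus
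$$\|v\|\le C\bar\tau\,(\|r\|+\|u\|).$$
If $\omega\bar\tau\le\omega_\delta$ with $\omega_\delta$ small, this and (26) give $\|x\|\le C\|r\|$. The claim follows. $\square$

Taking $z=1$ gives, for small $h$, the stability estimate
$$\|x\|_1\le C\|M_hx\|_{-1}.\tag{27}$$

### 5.3 Coarse grid correction

From now on constants may depend on $\Omega$ and on the transfer operators, and $h$ is small. Let $\Sigma$ be the set of grid points within distance $Kh$ of $\Gamma$. The constant $K\ge5$ is fixed so large that $\Sigma$ contains all points involved in the non-standard rows of the operators and products below. Put $\varrho(y)=\max\{1,\operatorname{dist}(y,\Gamma)/(Kh)\}$. Then
$$\|x\|_\Sigma\le\|x/\varrho\|\le C\|x\|_1 .\tag{28}$$
Indeed, each point of $\Sigma$ is a bounded number of steps from a point outside $\Omega$, which bounds $\|x\|_\Sigma$. Now set $u$ to zero on $\Sigma$ and interpolate multilinearly. The result belongs to $H_0^1(\Omega)$, and (28) follows from Hardy's inequality $\|\varphi/\operatorname{dist}(\cdot,\Gamma)\|_{L^2}\le C\|\nabla\varphi\|_{L^2}$, valid in $H^1_0$ of a bounded Lipschitz domain [11].

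**Lemma 6.** *The operators $\mathcal P$ and $M_{2h}^{-1}\mathcal RM_h$ are uniformly bounded in the energy norms, and*
$$\|e-\mathcal PM_{2h}^{-1}\mathcal RM_he\|_1\le C\big(\|M_he\|+\|e\|_\Sigma\big).$$

*Proof.* Write $e=(u,v)$ and $Y=\|M_he\|+\|e\|_\Sigma$. Let $\Delta_1$ be the unscaled Laplacian on the infinite grid. Then $\|\Delta_1u\|\le CY$. By Parseval's identity, the same bound holds for all second differences of $u$, including the mixed ones.

Let $u_c$ be the values of $u$ on the coarse grid, and $e_c=(u_c,0)$. Then $\|e_c\|_1\le C\|e\|_1$. The error of multilinear interpolation is a local combination of second differences, so
$$\|e-\mathcal Pe_c\|_1\le C\|e-\mathcal Pe_c\|\le CY.\tag{29}$$

Let $\hat a(\theta)=4\sum_j\sin^2(\theta_j/2)$, and let $\mathcal L$ be the operator on the infinite fine grid with symbol
$$\hat{\mathcal L}(\theta)=\hat a(2\theta)-4\hat a(\theta)\prod_j\cos^2(\theta_j/2).$$
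The vector $M_{2h}e_c-\mathcal RM_he$ equals $(\mathcal Lu|_{\Omega_{2h}},0)$ plus a remainder supported in $\Sigma$. The remainder has Euclidean norm at most $C\|e\|_\Sigma$, and by (28) on the coarse grid its dual norm obeys the same bound.

The symbol $\hat{\mathcal L}$ vanishes to fourth order at $0$ and to second order at the other points of $\{0,\pi\}^d$. Hence $|\hat{\mathcal L}(\theta)|\le C\hat a(\theta)\hat a(2\theta)$. Extend a vector $\varphi$ on $\Omega_{2h}$ by zero to the fine grid. Parseval's identity gives
$$|\langle\mathcal Lu,\varphi\rangle|\le C\|\Delta_1u\|\,\|(\varphi,0)\|_1,$$
with the coarse energy norm on the right. By (27),
$$\|e_c-M_{2h}^{-1}\mathcal RM_he\|_1\le CY.\tag{30}$$

Multilinear interpolation is bounded in the Dirichlet norm, and $\mathcal P$ differs from it only in $\Sigma$. So $\mathcal P$ is bounded, by (28). The remaining assertions follow from (29), (30) and $Y\le C\|e\|_1$. $\square$

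**Lemma 7.** *There is $\alpha\in(0,1)$, independent of $h$, such that for all $\ell\ge1$*
$$\|e\|_\Sigma\le C\big(\ell^{-\alpha}\|e\|_1+\ell^{1-\alpha}\|M_he\|\big).$$

*Proof.* Let $r=M_he$, $\psi=\min\{\varrho,\ell\}^{-\alpha}$ and $\tilde e=\psi e$. Since $\psi=1$ on $\Sigma$, for every real $\varphi$
$$\langle M_h\tilde e-\psi r,\varphi\rangle=\sum_{\text{internal edges }yy'}(\psi_y-\psi_{y'})(e_{y'}\varphi_y-e_y\varphi_{y'}).$$
Put $\zeta=\psi_y/\psi_{y'}-1$, so that $|\zeta|\le C\alpha/\varrho(y)$. The summand equals
$$\zeta\big[(\tilde e_{y'}-\tilde e_y)\varphi_y+\tilde e_y(\varphi_y-\varphi_{y'})\big]+\frac{\zeta^2}{1+\zeta}\,\tilde e_y\varphi_{y'} .$$
By (28), $\|M_h\tilde e-\psi r\|_{-1}\le C\alpha\|\tilde e\|_1$. For small $\alpha$, (27) therefore gives $\|\tilde e\|_1\le C\|\psi r\|_{-1}$. By (28) and (8),
$$\|\psi r\|_{-1}\le\ell^{-\alpha}\|r\|_{-1}+C\|\varrho\,(\psi-\ell^{-\alpha})r\|\le C\ell^{-\alpha}\|e\|_1+C\ell^{1-\alpha}\|r\| .$$
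Finally, $\|e\|_\Sigma=\|\tilde e\|_\Sigma\le C\|\tilde e\|_1$. $\square$

### 5.4 Convergence of the multigrid method

**Theorem 1.** *Let $(d,s)\in\{(2,3),(2,2),(3,2)\}$, and consider the method of §2 for the Dirichlet problem on a bounded $C^2$ domain. Fix $\delta\in(0,1)$, $\tau_0>0$ and $\omega\in(0,1]$. There are positive constants $h_0,C,\alpha,\nu_0$ such that the following hold whenever all grids have step at most $h_0$ and their parameters satisfy (4).*

1. *The discretization is stable: $\|x\|_1\le C\|M_hx\|_{-1}$.*
2. *For all $e$ and all $\nu\ge1$,*
$$\|\mathcal S^\nu e\|_1\le C\|e\|_1,\qquad\|B\mathcal S^\nu e\|\le\frac C\nu\|e\|_1,\qquad\|M_h\mathcal S^\nu e\|\le\frac C{\sqrt\nu}\|e\|_1 .$$
3. *With $\nu_1\ge\nu_0$ pre-smoothing steps, any number $\nu_2\geq0$ of post-smoothing steps and an exact solve on the coarsest grid, the error operators of the two-grid scheme and of the W-cycle have energy norm at most $C\nu_1^{-\alpha/2}\le1/2$.*

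*The constants do not depend on $h$, on the number of levels, on the ordering of the sweep, or on the choice of parameters within (4).*

*Proof.* Part 1 is (27).

For part 2, Lemma 5 and the identity
$$(z-1)(zI-\mathcal S)^{-1}=I-\big((z-1)P+M\big)^{-1}M$$
give Ritt's condition $\|(zI-\mathcal S)^{-1}\|_1\le C/|z-1|$ for $|z|>1$. By the theorem of Lyubich and of Nagy and Zemánek [9, 10], a bounded operator on a complex Banach space that satisfies this condition has
$$\sup_\nu\|\mathcal S^\nu\|<\infty,\qquad\sup_\nu\nu\|(I-\mathcal S)\mathcal S^\nu\|<\infty .$$
These bounds are uniform over our family of operators. Indeed, by Cauchy's formula the operators are uniformly bounded, so the theorem applies to their direct sum.

Let $y=(I-\mathcal S)\mathcal S^\nu e$. Then $\|y\|_1\le C\|e\|_1/\nu$ and $Py=M\mathcal S^\nu e$. The ghost rows read $B\mathcal S^\nu e=B_Iy_I+T^{-1}y_\Gamma$, and (8) gives the second estimate. Multiplying the internal rows by $y_I$ gives
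$$d\|y_I\|^2\le\|M\mathcal S^\nu e\|_{-1}\|y\|_1\le C\|e\|_1^2/\nu .$$
The third estimate follows from $\|Py\|\le C\|y\|$.

For part 3, apply Lemmas 6 and 7 to $\mathcal S^{\nu_1}e$ with $\ell=\sqrt{\nu_1}$. By part 2, the two-grid error operator $\mathcal T_h$ satisfies $\|\mathcal T_h\|_1\le C_1\nu_1^{-\alpha/2}$. The W-cycle error operator is zero on the coarsest grid and obeys
$$\mathcal W_h=\mathcal T_h+\mathcal S^{\nu_2}\mathcal P\,\mathcal W_{2h}^2\,M_{2h}^{-1}\mathcal RM_h\mathcal S^{\nu_1}.$$
Hence $\|\mathcal W_h\|_1\le C_1\nu_1^{-\alpha/2}+C_2\|\mathcal W_{2h}\|_1^2$. If $4C_1C_2\nu_1^{-\alpha/2}\le1$, induction gives $\|\mathcal W_h\|_1\le2C_1\nu_1^{-\alpha/2}$ on all levels. $\square$

**Corollary 1.** *There is an absolute constant $\omega_0>0$ such that Theorem 1 applies to $\Delta\tau_G=\Delta\tau_{\rm OPT}(\vartheta_G)$, in either variant of (5), for every fixed $\omega\in(0,\omega_0]$. It also applies to the undamped sweep $\omega=1$ with $\Delta\tau_G=\omega_0\,\Delta\tau_{\rm OPT}(\vartheta_G)$.*

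*Proof.* The polynomial variant of $G_0$ is a partial sum of the binomial series of $(1-(1-e^{-p}))^\vartheta$, whose terms after the first are nonpositive. So in both variants $e^{-p\vartheta}\le G_0\le1$. Since $p_-+p_+<3.62$, the inequality of arithmetic and geometric means gives
$$1\le\Delta\tau_{\rm OPT}(\vartheta)\le e^{1.81\vartheta}<7 .$$
Since $\sum a_j\ge\vartheta_G$ and $\sum a_j^2=\vartheta_G^2$,
$$w_G\le\prod_j(1-a_j)\le e^{-\vartheta_G-\vartheta_G^2/2}.$$
Thus $w_G\Delta\tau_{\rm OPT}(\vartheta_G)\le e^{0.81^2/2}<1.4$. Take $\delta=1/7$ and $\tau_0=\omega_0=\omega_\delta/7$. $\square$

**Remark 2.** The number $2$ in (4) cannot be increased. If a ghost point lies on $\Gamma$, then $w_G=1$, the row (1) is $(Bx)_G=v_G$, and $1-\Delta\tau_G$ is an eigenvalue of $\mathcal S$ for every $\omega$.

Part 2 of Theorem 1 does not follow from the BLFA even on a flat boundary. With exact internal solves, the amplification factor tends to $1-\Delta\tau_{\rm OPT}$ at low frequencies. In 2D this is about $-3.55$ for $\vartheta$ close to $1$, so that idealized iteration is unstable.

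**Remark 3.** Suppose that $U$ extends to a $C^4$ function near $\overline\Omega$, and that the ghost rows have truncation error $O(h^s)$, as the unmodified rows (1) do. There are $O(h^{-d})$ internal rows with error $O(h^4)$ and $O(h^{1-d})$ ghost rows. By (27) and (28), the discrete solution $x_h$ satisfies
$$h^{d/2-1}\|U-x_h\|_1\le C\big(h^2+h^{s-1/2}\big).$$
For the $3\times3$ stencil this is second order accuracy of the solution and of its difference gradient in the discrete $L^2$ norm, in agreement with the experiments of [4].

## 6 Conclusions

We have shown that the local ghost-point relaxation of [3] has the smoothing property on curved Dirichlet boundaries under the conditions (4). On sufficiently fine grids and with enough smoothing steps, it gives a uniformly convergent W-cycle. The argument needs no exact internal solves, no extra boundary sweeps and no assumption on how the boundary cuts the cells. Fourier modes are replaced by an energy inequality that holds for every orientation of the boundary.

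The constants $\omega_0$ and $\nu_0$ have not been computed. In particular, the theorem does not cover the setting tested in [3], namely $\omega=1$ with $\Delta\tau_{\rm OPT}$ and $(\nu_1,\nu_2)=(2,1)$, nor the convergence factors observed there. Neumann conditions and the $3\times3\times3$ stencil also remain open.
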